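# On the High-Precision Computation of the Capacity Region of the Discrete MAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity of a discrete memoryless channel is the value of a convex problem, and $b$ bits of it can be found in time polynomial in $b$. For the discrete memoryless multiple-access channel (DMAC) the problem is not convex. Calvo, Palomar, Fonollosa, and Vidal proved that marginalizing the solution of a convex relaxation still yields the capacity region of every two-user deterministic DMAC with binary inputs.**

**We determine the alphabet sizes for which efficient computation at high precision is possible. For a fixed number of users and a rational transition matrix of bounded rank, we compute the whole capacity region within $2^{-b}$ in time polynomial in $b$ and in the size of the channel. This covers noisy as well as deterministic channels, whenever the input alphabets or the output alphabet are bounded. The method differs from marginalization, which we show to fail on a noisy binary-input channel. We then prove that computing the sum-capacity with exponentially small error is NP-hard for two-user deterministic channels in which one input is binary. Thus, unless P = NP, bounds on the alphabet sizes make the problem tractable exactly when they apply to the output or to all the inputs.**

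***Index Terms*—Multiple-access channel (MAC), capacity computation, computational complexity, nonconvex optimization.**

## I. Introduction

Mutual information is concave in the input distribution, so the capacity of a single-user channel can be found by convex optimization. The Arimoto-Blahut algorithm [1], [2] is the usual tool, and the ellipsoid method [3] gives $b$ correct bits in time polynomial in $b$ and in the size of the channel.

The DMAC also has a single-letter capacity formula [4], [5], but independence of the inputs destroys convexity. Early work concentrated on the sum-capacity. Watanabe [6] treated two users with a binary output. Watanabe and Kamoi [7] reduced the general case to subchannels whose input alphabets are no larger than the output alphabet, and an iterative algorithm was built on their work in [8]. Bühler and Wunder [9], [10] later showed that the stationarity conditions behind this algorithm do not imply global optimality.

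For the whole region, Calvo, Palomar, Fonollosa, and Vidal [11] dropped the independence constraint and took the marginals of the resulting joint distribution. Their main theorem [11, Thm. 1] states that this *marginalization* recovers the capacity region of all two-user binary-input deterministic DMACs, a finite family up to relabeling. In [9], a bisection method with $O(\log(1/\varepsilon))$ steps was given for a three-parameter family of binary channels and a restricted range of weights. The general problem was described there as unsolved even for binary alphabets.

More recently, Leditzky, Alhejji, Levin, and Smith [12] proved NP-hardness at inverse-polynomial precision, using noisy channels in which all three alphabets grow. Seshadri, Leditzky, Siddhu, and Smith [13] gave global search methods for the sum-capacity. When one input is binary, these reach error $\varepsilon$ in time polynomial in the alphabet sizes and in $1/\varepsilon$. That bound is exponential in the number of correct bits.

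In this work we find how far efficient computation at high precision extends beyond the channels of [11, Thm. 1].

- For a fixed number of users, the whole region can be computed to $b$ bits in polynomial time whenever the transition matrix has bounded rank (Theorem 1). Every two-user binary-input channel has rank at most four, so determinism is not needed. Neither are binary inputs or the restriction to two users.
- If only one of two inputs is binary, computing $b$ bits of the sum-capacity is NP-hard, even for deterministic channels (Theorem 2). So is deciding whether the relaxation of [11] gives the correct sum-capacity.
- Assuming P ≠ NP, these results classify all families defined by a fixed number of users and bounds on the alphabet sizes (Corollary 1).

Theorem 1 combines a support reduction in the spirit of [6], [7] with real algebraic geometry in fixed dimension [14], [15]. Theorem 2 asks, as in [12], whether a channel attains the sum-rate $\log|\mathcal Y|$. Encoding a Boolean vector in one real variable is an idea from nonconvex quadratic programming [16], [17], and hardness results for linear programs with one parameter appear in [18], [19]. Carstensen [20] showed that parametric cut problems can have exponentially many breakpoints. Our transportation problems adapt the network form of roof duality [21], [22]. The additional difficulty here is that a deterministic channel with a binary input has no adjustable coefficients, so the whole instance must be encoded in an unweighted graph.

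Section II states the problem and reduces its dimension. Section III gives the algorithm, Section IV treats channels with one binary input, and Section V concludes. The longer proofs are in the appendices.

## II. The Capacity Region as a Problem of Fixed Dimension

### A. The Problem of the Capacity Region

A $K$-user DMAC is a stochastic matrix $W(y|x)$ with rows indexed by $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ and columns by $y\in\mathcal Y$. The *rank* of the channel is the rank of this matrix, which is at most $\min\{|\mathcal X|,|\mathcal Y|\}$. Logarithms are natural.

For independent inputs with distributions $\mathbf p=(p_1,\dots,p_K)$ and a nonempty set $S$ of users, let $I_S(\mathbf p)=I(X_S;Y|X_{S^c})$. Define

$$\mathcal R(\mathbf p)=\Big\{R\ge 0:\ \sum_{k\in S}R_k\le I_S(\mathbf p)\ \text{ for all } S\Big\}. \tag{1}$$

The capacity region $\mathcal C$ is the convex hull of the union of these sets [23]. For weights $\theta\ge0$ with $\sum_k\theta_k=1$, let $F_\theta(\mathbf p)$ be the maximum of $\theta^TR$ over $\mathcal R(\mathbf p)$, and let $C(\theta)=\max_{\mathbf p}F_\theta(\mathbf p)$. The set $\mathcal R(\mathbf p)$ is a polymatroid [24]. In particular, $I_S$ is nondecreasing in $S$, and for $\theta_1\le\dots\le\theta_K$,

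$$F_\theta(\mathbf p)=\sum_{k=1}^K\theta_k\big[H(Y|X^{k-1})-H(Y|X^k)\big],\qquad X^k=(X_1,\dots,X_k). \tag{2}$$

We write $C^{\mathsf{sum}}$ for the sum-capacity.

In statements about algorithms, $W$ and $\theta$ are rational, and $\langle W\rangle$ and $\langle\theta\rangle$ denote their lengths in bits. A class of channels is *tractable* if $C(\theta)$ can be computed within $2^{-b}$ in time polynomial in $\langle W\rangle+\langle\theta\rangle+b$.

The *relaxed problem* of [11] maximizes $\theta^TR$ subject to the inequalities in (1), with an arbitrary joint input distribution. Marginalization picks one optimal joint distribution for each $\theta$ and uses the product of its marginals. It is *tight* if the rates so obtained generate all of $\mathcal C$.

### B. Reduction of the Input Alphabets

The rank controls how many letters each user needs.

*Lemma 1:* Let $W$ have rank at most $r$, and put $s=r^{2^{K-1}}$. Then $\mathcal C$ is the convex hull of the sets $\mathcal R(\mathbf p)$ for which every $p_k$ has at most $s$ nonzero entries.

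*Proof:* See Appendix A. ∎

## III. Computation for Channels of Bounded Rank

### A. A Limitation of Marginalization

A new method is needed as soon as noise is allowed.

*Proposition 1:* Let $X_1,X_2$ be binary and $Y=(X_1,Z)$, where $Z=0$ if $X_1=X_2$ and $Z$ is a fair bit otherwise. Marginalization is not tight for this channel, whichever relaxed optimum is picked for each $\theta$.

*Proof:* See Appendix B. ∎

### B. Polynomial Approximation and Elimination

We keep the independence constraint and approximate the function $\phi(x)=-x\log x$. For an integer $T\ge1$, let $\Lambda(v)=\sum_{i=1}^Tv^i/i$. Set $\phi_T(x)=0$ for $x\le2^{-2T}$, and

$$\phi_T(x)=x\big[j\Lambda(1/2)+\Lambda(1-2^jx)\big]\quad\text{for }2^{-j-1}<x\le2^{-j},\ \ 0\le j<2T.$$

*Lemma 2:* $|\phi(x)-\phi_T(x)|\le2^{-T}$ for all $x\in[0,1]$.

*Proof:* For $0\le v\le1/2$ we have $0\le-\log(1-v)-\Lambda(v)\le2^{-T}$. The error on the $j$th interval is therefore at most $2^{-j}(j+1)2^{-T}\le2^{-T}$. For $x\le2^{-2T}$, use $0\le\phi(x)\le\sqrt x$. ∎

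The mutual informations can be written as

$$I_S(\mathbf p)=\sum_{x_{S^c},\,y}\mathbf p(x_{S^c})\,\phi\big(Q_{S,x_{S^c},y}(\mathbf p)\big)-\sum_{x,\,y}\mathbf p(x)\,\phi\big(W(y|x)\big), \tag{3}$$

where $Q_{S,x_{S^c},y}(\mathbf p)=\sum_{x_S}W(y|x)\prod_{k\in S}p_k(x_k)$. Let $\hat I_S$ be obtained from (3) by replacing $\phi$ with $\phi_T$ and adding $\delta=2|\mathcal Y|2^{-T}$. Lemma 2 gives

$$I_S(\mathbf p)\le\hat I_S(\mathbf p)\le I_S(\mathbf p)+2\delta. \tag{4}$$

The functions $\hat I_S$ are piecewise polynomial, so the following published result applies to them.

*Fact 1 ([14], [15]):* Fix the number of real variables. Given polynomials with rational coefficients and a Boolean combination $\Phi$ of conditions on their signs, one can

1. list all sign vectors that the polynomials attain;
2. compute a quantifier-free formula equivalent to $\exists\mathbf x\,\Phi$, for any subset $\mathbf x$ of the variables.

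The time is polynomial in the number of polynomials, their degrees, the bit sizes of their coefficients, and the length of $\Phi$.

**Algorithm 1** (capacity region to $b$ bits)

1. Set $T=b+3+\lceil\log_2|\mathcal Y|\rceil$, so that $\delta\le2^{-b-2}$.
2. For each choice of $\min\{s,|\mathcal X_k|\}$ letters for every user $k$, restrict $\mathbf p$ to these letters. List the sign vectors of the polynomials $Q_{S,x_{S^c},y}(\mathbf p)-2^{-j}$, $0\le j\le2T$.
3. For each sign vector, write (1) as polynomial inequalities, with $\hat I_S$ in place of $I_S$.
4. Express the convex hull of all the resulting rate sets, and eliminate every variable except $R$.

*Theorem 1:* Fix $K$ and $r$. Given a $K$-user DMAC with a rational transition matrix of rank at most $r$ and an integer $b\ge1$, Algorithm 1 runs in time polynomial in $\langle W\rangle+b$. It returns a Boolean combination of polynomial inequalities in $R$ that defines a convex set $\hat{\mathcal C}$ with

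$$\mathcal C\subseteq\hat{\mathcal C}\subseteq\mathcal C+[0,2^{-b}]^K. \tag{5}$$

Given also rational weights $\theta$, one can compute $C(\theta)$ within $2^{-b}$, and rational inputs $\mathbf p$ with $F_\theta(\mathbf p)\ge C(\theta)-2^{-b}$, in time polynomial in $\langle W\rangle+\langle\theta\rangle+b$.

*Proof:* See Appendix C. ∎

Thus $\hat{\mathcal C}$ is an outer bound, and lowering each rate by $2^{-b}$ (but not below zero) turns it into an inner bound. The degree of the polynomial running time grows quickly with $K$ and $r$. We make no claim that the algorithm is fast in practice.

## IV. Channels with One Binary Input

### A. Analytical Results

We now keep all the assumptions of [11, Thm. 1] except that the second input is binary.

*Theorem 2:* A 3-CNF formula with $n\ge3$ variables and three distinct variables per clause can be mapped in polynomial time to a two-user deterministic DMAC with $|\mathcal X_1|=2$, with $|\mathcal X_2|$ and $m=|\mathcal Y|$ polynomial in $n$, and with the following properties.

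1. If the formula is satisfiable, then $C^{\mathsf{sum}}=\log m$.
2. Otherwise, $C^{\mathsf{sum}}\le\log m-2^{-52n-93}/m^2$.
3. In both cases, the largest sum-rate in the relaxed problem is $\log m$.

*Proof:* See Appendix D. ∎

In the proof, the digits of the single number $P_{X_1}(0)$ encode a truth assignment. The second user can make the output uniform when that assignment satisfies the formula, and cannot do so for any $P_{X_1}(0)$ when the formula is unsatisfiable.

The gap in Theorem 2 is exponentially small. Larger errors can be reached by a search over $P_{X_1}(0)$, as shown for the sum-capacity in [13]. The next bound holds for all weights and does not depend on the other alphabets.

*Proposition 2:* Consider a two-user DMAC with $|\mathcal X_1|=2$ and an integer $J\ge1$. Restricting $P_{X_1}(0)$ to the $2J+1$ values $i^2/(2J^2)$ and $1-i^2/(2J^2)$, $0\le i\le J$, lowers $C(\theta)$ by at most $1/J^2$. Hence $O(\varepsilon^{-1/2})$ convex problems determine $C(\theta)$ within $\varepsilon$.

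*Proof:* See Appendix E. ∎

### B. Applications

*Corollary 1:* Assume P ≠ NP. Fix $K\ge2$ and $d_1,\dots,d_K,d\in\{2,3,\dots\}\cup\{\infty\}$. The class of DMACs with $|\mathcal X_k|\le d_k$ for all $k$ and $|\mathcal Y|\le d$ is tractable if and only if $d$ is finite or all the $d_k$ are finite. The same holds for its deterministic subclass.

*Proof:* Under either condition the rank is bounded, and Theorem 1 applies. Otherwise the class contains the channels of Theorem 2, with one-letter alphabets for the remaining users. For these channels, $O(n)$ bits of the sum-capacity decide satisfiability. ∎

*Corollary 2:* For two-user deterministic DMACs with $|\mathcal X_1|=2$, it is NP-hard to decide whether the relaxed problem with equal weights has an optimal solution that is a product distribution.

*Proof:* For the channels of Theorem 2, such a solution exists exactly when $C^{\mathsf{sum}}=\log m$. ∎

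*Corollary 3:* Assume the exponential time hypothesis [25]: for some $\gamma>0$, 3-SAT cannot be solved in time $O(2^{\gamma n})$. Then no algorithm computes the sum-capacity of all two-user deterministic DMACs with $|\mathcal X_1|=2$ within $\varepsilon$ in time $\langle W\rangle^{O(1)}\varepsilon^{-\gamma/53}$.

*Proof:* Shorter clauses can be padded using a constant number of extra variables. With $\varepsilon=2^{-52n-95}/m^2$, such an algorithm would then solve 3-SAT in time $n^{O(1)}2^{52\gamma n/53}$. ∎

Under this hypothesis, a positive power of $1/\varepsilon$, as in [13] and Proposition 2, cannot be avoided.

## V. Conclusions

For a fixed number of users, the capacity region of a DMAC of bounded rank can be computed to $b$ bits in polynomial time. The same task is NP-hard for deterministic channels with one binary input and one unrestricted input. Assuming P ≠ NP, noise therefore has no effect on which alphabet sizes are tractable. We leave open the best exponent of $1/\varepsilon$ for one binary input, and the design of a practical algorithm with the guarantee of Theorem 1.

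## Appendix A: Proof of Lemma 1

Both convex hulls are compact and closed under lowering coordinates within the nonnegative orthant. It is therefore enough to show that every $F_\theta$ has a maximizer with the stated supports.

Order the users so that (2) holds, and start from any maximizer. We replace $p_1,\dots,p_K$ in turn. Suppose that $p_j$ has at most $s_j=r^{2^{j-1}}$ nonzero entries for every $j<k$. Keep the other users fixed. Consider all vectors $p_k\ge0$ that leave $P_{Y|X^{k-1}=x^{k-1}}$ unchanged for every $x^{k-1}$ of positive probability.

Each of these conditional distributions is a linear function of $p_k$ with values in the row space of $W$. The equality constraints thus have rank at most $rs_1\cdots s_{k-1}=s_k$. They force $p_k$ to sum to one, so they define a polytope.

On this polytope, $H(Y|X^j)$ is constant for $j<k$ and linear in $p_k$ for $j\ge k$. By (2), $F_\theta$ is affine there and attains its maximum at a vertex. A vertex has at most $s_k\le s$ nonzero entries. □

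## Appendix B: Proof of Proposition 1

Since $Y$ reveals $X_1$, the sum-rate constraint is redundant. The relaxed problem maximizes

$$G(P)=\theta_1H(X_1|X_2)+\theta_2I(X_2;Z|X_1)$$

over $2\times2$ probability matrices $P$. Let $\theta_1,\theta_2>0$ and let $P$ be optimal. Complementing both inputs preserves $G$. By concavity, the average $\tilde P$ of $P$ and its complemented version is also optimal. It has uniform marginals. All its entries are positive, since otherwise each input would determine the other and $G(\tilde P)$ would vanish.

The binary entropy and the mutual information of a Z-channel are strictly concave in the input probability. Equality in Jensen's inequality therefore forces each column of $P$ to be a multiple of the same column of $\tilde P$, and likewise for the rows. Hence $P=\tilde P$.

Marginalization thus returns uniform inputs for all positive weights, and one further pair for each of the two extreme weights. If it were tight, $\mathcal C$ would be the convex hull of three rectangles, and so a polygon.

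Given $X_1$, user 2 sees a Z-channel of capacity $c=\log(5/4)$. Its unique optimal input has $P_{X_2}(1)=2/5$ if $X_1=0$, and $P_{X_2}(1)=3/5$ if $X_1=1$. Thus $R_2\le c$ on $\mathcal C$, with equality only if $R_1=0$.

On the other hand, $P_{X_1}(1)=\pi$ and $P_{X_2}(1)=2/5$ achieve $(h(\pi),(1-\pi)c)$, where $h$ is the binary entropy. As $\pi\to0$, these points approach $(0,c)$ with slope tending to zero. A polygon containing them would contain a point $(R_1,c)$ with $R_1>0$, a contradiction. □

## Appendix C: Proof of Theorem 1

*Running time.* Step 2 has at most $|\mathcal X|^s$ choices. Each involves at most $Ks$ variables, and the same variables can be reused for all choices. By Fact 1, the sign vectors can be listed in polynomial time.

A sign vector determines which piece of $\phi_T$ is used in every term of (3). For a given sign vector, each $\hat I_S$ is thus a polynomial of degree at most $K(T+2)$, with coefficients of polynomial bit size. Taking the disjunction over all choices and sign vectors gives a formula $\Phi(\mathbf p,R)$ of polynomial length. It states that $\mathbf p$ is a tuple of distributions on the chosen letters and that $R\in\hat{\mathcal R}(\mathbf p)$, where $\hat{\mathcal R}$ is (1) with $\hat I_S$ in place of $I_S$.

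Let $\hat{\mathcal C}$ be the convex hull of the sets $\hat{\mathcal R}(\mathbf p)$. By Carathéodory's theorem, it is defined by an existential formula with $K+1$ copies of $\Phi$. The number of variables is fixed, so Fact 1 removes the quantifiers in polynomial time.

*Accuracy.* Lemma 1 and (4) give $\mathcal C\subseteq\hat{\mathcal C}$. Let $R\in\hat{\mathcal R}(\mathbf p)$ and $R'_k=\max\{R_k-2\delta,0\}$. For a set $S$, let $S'=\{k\in S:R'_k>0\}$. If $S'$ is nonempty, then

$$\sum_{k\in S}R'_k\le\hat I_{S'}(\mathbf p)-2\delta\le I_{S'}(\mathbf p)\le I_S(\mathbf p).$$

Hence $R'\in\mathcal R(\mathbf p)$, and

$$\hat{\mathcal R}(\mathbf p)\subseteq\mathcal R(\mathbf p)+[0,2\delta]^K. \tag{6}$$

Taking convex hulls proves (5).

*Value and inputs.* Fact 1 decides whether $\Phi(\mathbf p,R)$ has a solution with $\theta^TR\ge v$. Bisection on $[0,|\mathcal Y|+1]$ finds a rational $v$ for which there is a solution, while there is none for $v+\delta$. Then $C(\theta)-\delta\le v\le C(\theta)+2\delta$.

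Fix a choice of letters that has a solution for $v$. Bisecting each coordinate gives a dyadic box of side $\eta$ that contains the inputs $\mathbf p$ of a solution. By (6), $F_\theta(\mathbf p)\ge C(\theta)-3\delta$. Take the lower corner of the box and put each user's missing mass on one letter. This changes the law of $(X^K,Y)$ by at most $2Ks\eta$ in the $\ell_1$ norm.

For $|x-x'|\le1/2$ we have $|\phi(x)-\phi(x')|\le\phi(|x-x'|)\le\sqrt{|x-x'|}$. Each bracket in (2) is a signed sum of four joint entropies, so $F_\theta$ changes by at most $4|\mathcal X||\mathcal Y|\sqrt{2Ks\eta}$. This is at most $2^{-b-2}$ for a choice of $\eta$ with $\log(1/\eta)=O(b+\log\langle W\rangle)$. The total loss is at most $2^{-b}$. □

## Appendix D: Proof of Theorem 2

### A. Channels from Networks

A *network* is a directed graph, with loops allowed, in which every vertex $v$ lies on an arc and has a positive integer *demand* $D_v$. Its channel has the $m=\sum_vD_v$ outputs $(v,i)$, $1\le i\le D_v$. The letters of user 2 are the pairs $(y_0,y_1)=((v,i),(v',i'))$ for which $(v,v')$ is an arc. User 1 sends a bit, and the output is $Y=y_{X_1}$. The channel is deterministic, so $C^{\mathsf{sum}}$ is the maximum of $H(Y)$ over independent inputs.

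Write $p=P_{X_1}(0)$ and, if $p>0$, $\rho=(1-p)/p$. A *loading at $\rho$* is a choice of arc weights $w_e\ge0$ with

$$\sum_{e\text{ leaving }v}w_e+\rho\sum_{e\text{ entering }v}w_e=D_v\quad\text{for all }v. \tag{7}$$

A loop counts in both sums, and can absorb any nonnegative remainder at its vertex. A *witness at $p$ with margin $\zeta>0$* is a choice of numbers $z_v\in[-1,1]$ with

$$pz_v+(1-p)z_{v'}\ge0\ \text{ for every arc }(v,v'),\qquad\sum_vD_vz_v\le-\zeta. \tag{8}$$

*Lemma 3:* If a loading exists at some $\rho>0$, then $C^{\mathsf{sum}}=\log m$. If a witness with margin $\zeta$ exists at every $p\in[0,1]$, then $C^{\mathsf{sum}}\le\log m-\zeta^2/(2m^2)$.

*Proof:* Given a loading, assign mass $w_e/(pmD_vD_{v'})$ to each letter belonging to the arc $e=(v,v')$. By (7), every output receives mass $1/m$. In particular, the masses of the letters sum to one.

Given a witness, regard $z$ as a function on $\mathcal Y$. By (8), $\mathbb E[z(Y)]\ge0$ for every distribution of $X_2$. The mean of $z$ under the uniform distribution is at most $-\zeta/m$. So $P_Y$ is at $\ell_1$ distance at least $\zeta/m$ from uniform, and Pinsker's inequality gives the claim. ∎

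### B. Polynomial Demands

Fix the integers

$$N=10n+22,\qquad L=2N+6n+1,\qquad M=150n,\qquad\nu=n^2+n,$$

and the following polynomials in $\rho$:

$$u=1-2\rho,\qquad\omega=2Mu^3\sum_{j=0}^L(-\rho)^j.$$

The next lemma lets a vertex behave as if its demand were a given polynomial, up to a multiple of $\omega$.

*Lemma 4:* Let $f$ be an integer polynomial of degree at most $L$ with coefficients in $[-M,M]$, and let $\mu\ge1$ be an integer. Write

$$f+\mu\omega=\sum_{h=0}^{L+3}D_h(-\rho)^h.$$

Then each $D_h$ is an integer in $[1,55\mu M]$. For $0\le\rho\le1/2$ and $1\le h\le L+3$, the number $w_h=\sum_{k\ge h}D_k(-\rho)^{k-h}$ is nonnegative.

*Proof:* With $\xi=-\rho$ we have $u^3=1+6\xi+12\xi^2+8\xi^3$. The coefficients of $\xi^0,\dots,\xi^{L+3}$ in $\mu\omega$ therefore lie in $[2\mu M,54\mu M]$. This proves the first claim.

Consider the contribution to $w_h$ of each term $2\mu Mu^3\xi^j$, $0\le j\le L$. The terms with $j\ge h$ together give $2\mu Mu^3\sum_{i=0}^{L-h}\xi^i\ge0$. Those with $j<h-3$ give zero. Those with $j=h-1,h-2,h-3$ give $2\mu M$ times $6-12\rho+8\rho^2$, $12-8\rho$, and $8$, respectively. Each of these three factors is at least 2, and at least one such $j$ lies in $[0,L]$. Finally, $f$ contributes at least $-M/(1-\rho)\ge-2M$. Thus $w_h\ge4\mu M-2M>0$. ∎

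To give a vertex $v=v_0$ the *effective demand* $f+\mu\omega$, attach a new path $v_{L+3}\to\dots\to v_1\to v_0$ and give $v_h$ the demand $D_h$. This path has two properties.

- **Loadings.** For $\rho\le1/2$, put weight $w_h$ on the arc leaving $v_h$. Then (7) holds at every $v_h$ with $h\ge1$. The amount $D_0-\rho w_1=f+\mu\omega$ is left for the other arcs at $v$.
- **Witnesses.** For $\rho\le1$, extend a value $z_v$ by $z_{v_h}=(-\rho)^hz_v$. The arc conditions in (8) hold with equality along the path. The path, including $v$, contributes $z_v(f+\mu\omega)$ to the sum in (8).

### C. Tests and Transportation Problems

Define the polynomials

$$\lambda_i=3\rho^{N+3i}\ \ (0\le i\le n),\qquad a_j=\lambda_{j-1}-\lambda_j\ \ (1\le j\le n),\qquad t=2u-\lambda_0.$$

Write truth assignments as $\sigma\in\{\pm1\}^n$, and let $\tau_i=t-\sum_{j\le i}a_j\sigma_j$. We use two kinds of *tests*:

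$$\Gamma(\sigma)=\tau_i^2-(\lambda_i-2\lambda_{i+1})^2\qquad\text{for each }0\le i<n, \tag{9}$$

$$\Gamma(\sigma)=\tau_n^2+5\lambda_n^2\big(2\ell(\sigma)-1\big)\qquad\text{for each distinct clause}, \tag{10}$$

where $\ell(\sigma)$ is the number of true literals of the clause. Every test has the form

$$\Gamma(\sigma)=\tau_i^2+c_0+\sum_{j\le i}c_j\sigma_j,$$

with $i\le n$ and $c_j\in\{0,\pm5\lambda_n^2\}$ for $j\ge1$.

To a test we associate a transportation problem. Below, $j$ and $k$ range over $1,\dots,i$, and $A=\sum_ja_j=\lambda_0-\lambda_i$. The *sinks* are $o$ and the pairs $(j,\pm)$, with capacities

$$\kappa_o=t^2+c_0-A^2+2\sum_ja_j^2,\qquad\kappa_{j,\pm}=2a_j(A+a_j)\pm(c_j-2a_jt). \tag{11}$$

There are $i^2+i\le\nu$ *sources*, each adjacent to two sinks.

- For each ordered pair $j\ne k$, a *pair source* has supply $4a_ja_k$ and is adjacent to $(j,+)$ and $(k,-)$.
- Each sink $(j,\pm)$ has its *own source*, with supply $4a_j^2$, adjacent to that sink and to $o$.

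Let $\mathcal T_\sigma$ consist of $o$ and the sinks $(j,\sigma_j)$. Call a source *trapped* if both its sinks lie in $\mathcal T_\sigma$.

*Lemma 5:* (a) For all $\rho$ and $\sigma$, the total capacity of $\mathcal T_\sigma$ minus the total trapped supply equals $\Gamma(\sigma)$.

(b) Suppose that $0<\rho\le1/2$ and that some $\sigma$ satisfies $|\tau_i|\le\lambda_i$ and $\Gamma(\sigma)\ge0$. Then all supplies can be shipped to adjacent sinks without exceeding any capacity.

*Proof:* (a) Let $A_\pm$ be the sum of the $a_j$ with $\sigma_j=\pm1$. The capacity of $\mathcal T_\sigma$ is

$$t^2-2t(A_+-A_-)+A^2+4\sum_ja_j^2+c_0+\sum_jc_j\sigma_j.$$

The trapped supply is $4A_+A_-+4\sum_ja_j^2$. Now use $A^2-4A_+A_-=(A_+-A_-)^2$.

(b) Let $A_j^{=}$ and $A_j^{\ne}$ be the sums of $a_k$ over the $k\ne j$ with $\sigma_k=\sigma_j$ and with $\sigma_k\ne\sigma_j$, respectively. Let $B_j$ be the part of $A_j^{\ne}$ with $k>j$, and put $g_j=\sigma_j(c_j-2a_j\tau_i)$. Since $\sigma_jt=\sigma_j\tau_i+a_j+A_j^{=}-A_j^{\ne}$, (11) becomes

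$$\kappa_{j,\sigma_j}=2a_j^2+4a_jA_j^{\ne}+g_j,\qquad\kappa_{j,-\sigma_j}=6a_j^2+4a_jA_j^{=}-g_j.$$

Ship as follows.

- A source with exactly one sink outside $\mathcal T_\sigma$ sends everything to that sink.
- A pair source with both sinks outside sends everything to the sink of smaller index.
- A trapped pair source sends everything to the sink of larger index.

The sink $(j,\sigma_j)$ then holds $4a_j(A_j^{\ne}-B_j)$, and $(j,-\sigma_j)$ holds $4a_j(A_j^{=}+B_j)+4a_j^2$. Their spare capacities are $2a_j^2+\Delta_j$ and $2a_j^2-\Delta_j$, where $\Delta_j=4a_jB_j+g_j$.

We have $B_j+|\tau_i|\le(\lambda_j-\lambda_i)+\lambda_i=\lambda_j$, and $a_j\ge7\lambda_j$ because $\rho\le1/2$. Therefore

$$|\Delta_j|\le4a_j\lambda_j+5\lambda_n^2\le\Big(\frac47+\frac5{49}\Big)a_j^2<2a_j^2.$$

Both spare capacities thus lie in $[0,4a_j^2]$.

Only the own sources of the sinks $(j,\sigma_j)$ remain. Each fills its sink and sends the rest to $o$. Now $\mathcal T_\sigma$ holds exactly the trapped supply, and all its sinks other than $o$ are full. By (a), the spare capacity of $o$ is $\Gamma(\sigma)\ge0$. ∎

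### D. The Network

The network is the disjoint union of the following parts.

1. An arc $\beta\to\alpha$ and a loop at $\alpha$, with $D_\alpha=1$ and $D_\beta=2$.
2. A path $v_{N-1}\to\dots\to v_0$ with a loop at $v_1$. The demand is 1 at $v_0$ and 3 elsewhere. Since $N$ is even,
$$\sum_{h=0}^{N-1}D_{v_h}(-\rho)^h=\frac{u-\lambda_0}{1+\rho}. \tag{12}$$
3. For each test, its sources and sinks, with an arc from each source to each of its two sinks and a loop at each sink. A source of supply $f$ gets effective demand $f+\omega$. A sink of capacity $\kappa$ gets effective demand $\rho\kappa+\nu\omega$.
4. One vertex with a loop, whose demand is the sum of all the other demands.

Lemma 4 applies in part 3. The polynomials $f$ and $\rho\kappa$ have degree at most $L$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients, which is submultiplicative. Then $\|a_j\|,\|A\|\le6$, $\|t\|=9$, $\|c_0\|\le90$, and $\|c_j\|\le45$. So the supplies, the $\kappa_{j,\pm}$, and $\kappa_o$ have norms at most $144$, $297$, and $207+72n$, respectively. All three are at most $M$.

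There are $O(n^3)$ tests, and all demands are polynomial in $n$. The channel therefore has polynomial size and can be built in polynomial time.

### E. Satisfiable Formulas

Let $\sigma$ satisfy the formula. As a function of $\rho$, the polynomial $\tau_n$ equals 2 at $\rho=0$. At $\rho=1/2$ it is at most $-\lambda_0+(\lambda_0-\lambda_n)<0$. Choose $\rho\in(0,1/2)$ with $\tau_n=0$.

Then $\tau_i=\sum_{j>i}a_j\sigma_j$, so $|\tau_i|\le\lambda_i$ for all $i$. For $i<n$ we also have

$$|\tau_i|\ge a_{i+1}-\lambda_{i+1}=\lambda_i-2\lambda_{i+1}\ge0.$$

Hence every test (9) has $\Gamma(\sigma)\ge0$. So does every test (10), because $\ell(\sigma)\ge1$. The inequality $|\tau_0|\le\lambda_0$ gives $0\le u\le\lambda_0$, and hence $\omega\ge0$.

We now build a loading.

- In part 1, give the arc weight 2. The loop absorbs $1-2\rho\ge0$.
- In part 2, put $w_h=3\sum_{k=0}^{N-1-h}(-\rho)^k\ge0$ on the arc leaving $v_h$ for $h\ge2$, and $1/\rho$ on the arc $v_1\to v_0$. By (12), the remainder at $v_1$ is $(\lambda_0-u)/(\rho(1+\rho))\ge0$, which the loop absorbs.
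- In part 3, load the attached paths as in Subsection B, and use the shipments of Lemma 5(b) as arc weights. Add $\omega$ to one of the two arcs from each source to its sinks. These arcs contribute at most $\rho(\kappa+\nu\omega)\le\rho\kappa+\nu\omega$ at a sink of capacity $\kappa$, and its loop absorbs the rest.
- In part 4, the loop absorbs the whole demand.

Lemma 3 gives $C^{\mathsf{sum}}=\log m$.

### F. Unsatisfiable Formulas

Put $\epsilon=2^{-(N+3n+1)}=2^{-13n-23}$. For every $p\in[0,1]$ we give a witness with margin $\epsilon^2$. Entries not specified are zero.

*Case 1: $p<2/(3+\epsilon)$.* Take $z_\alpha=p$ and $z_\beta=-(1-p)$ in part 1. The arc conditions hold, and the sum in (8) is $3p-2\le-\epsilon/2$.

In the remaining cases $\rho\le(1+\epsilon)/2$, or equivalently $u\ge-\epsilon$.

*Case 2: $u>\lambda_0+\epsilon$.* Take $z_{v_h}=-(-\rho)^h$ in part 2. The path arcs satisfy (8) with equality, and the loop satisfies it because $z_{v_1}=\rho\ge0$. By (12), the sum is at most $-\epsilon/2$.

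*Case 3: $-\epsilon\le u\le\lambda_0+\epsilon$.* Since $(1+\epsilon)^N\le2$, we have $\lambda_0\le6\cdot2^{-N}$ and $|u|\le7\cdot2^{-N}$. Bernoulli's inequality gives $(1-u)^{N+3n}\ge1/2$. Consequently,

$$\tfrac13\le\rho\le\tfrac23,\qquad\lambda_n\ge3\epsilon,\qquad\lambda_i-2\lambda_{i+1}\ge\lambda_n\ \ (i<n). \tag{13}$$

We claim that $\Gamma(\sigma)\le-\lambda_n^2$ for some test and some $\sigma$. Choose the signs successively, with $\sigma_{i+1}=1$ if $\tau_i\ge0$ and $\sigma_{i+1}=-1$ otherwise. Then $|\tau_{i+1}|=\big||\tau_i|-a_{i+1}\big|$. Initially, $|\tau_0|\le\lambda_0+2\epsilon\le\lambda_0+\lambda_n$.

Suppose that $|\tau_i|\le\lambda_i+\lambda_n$ for some $i<n$. If $|\tau_i|\le\lambda_i-2\lambda_{i+1}-\lambda_n$, then (13) shows that the $i$th test (9) is at most $-\lambda_n^2$, and the claim holds. Otherwise, subtracting $a_{i+1}=\lambda_i-\lambda_{i+1}$ from the two bounds on $|\tau_i|$ gives $|\tau_{i+1}|\le\lambda_{i+1}+\lambda_n$.

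If this induction reaches $i=n$, then $|\tau_n|\le2\lambda_n$. The assignment $\sigma$ violates some clause, and the test (10) of that clause is at most $4\lambda_n^2-5\lambda_n^2$. This proves the claim.

In the part of the network belonging to this test, set $z=1$ on $\mathcal T_\sigma$ and $z=-\rho$ on the trapped sources. Extend $z$ along the attached paths as in Subsection B. An arc from a trapped source to a sink satisfies (8) with equality. The loops and the other arcs from sources to sinks have nonnegative values at both ends.

There are at most $n+1$ sinks in $\mathcal T_\sigma$ and at most $\nu$ trapped sources. By Lemma 5(a),

$$\sum_vD_vz_v\le\rho\,\Gamma(\sigma)+(n+2)\nu|\omega|.$$

By (13), the first term is at most $-3\epsilon^2$. For the second, use $|\omega|\le2M|u|^3$ and $(n+2)\nu\le3n^3$:

$$(n+2)\nu|\omega|\le3n^3\cdot300n\cdot343\cdot2^{-3N}\le2^{20+4n-3N}=\epsilon^2.$$

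The margin is thus at least $\epsilon^2$ in all three cases. Lemma 3 gives

$$C^{\mathsf{sum}}\le\log m-\frac{\epsilon^4}{2m^2}=\log m-\frac{2^{-52n-93}}{m^2}.$$

### G. The Relaxed Problem

For a deterministic channel, the largest relaxed sum-rate is the maximum of $\min\{H(Y),\,H(Y|X_1)+H(Y|X_2)\}$ over joint input distributions. It is at most $\log m$.

Part 4 accounts for half of the outputs. With probability $1/2$, pick one of the other outputs uniformly and send a fixed input pair that produces it. With probability $1/2$, let $X_1$ be a fair bit and, independently, let $X_2$ be a uniform ordered pair of distinct outputs of part 4.

Then $Y$ is uniform, $H(Y|X_2)\ge\frac12\log2$, and $H(X_1|Y)\ge\frac12\log2$. The last inequality gives $I(X_1;Y)\le\frac12\log2$, so $H(Y|X_1)\ge\log m-\frac12\log2$. The minimum therefore equals $\log m$. □

## Appendix E: Proof of Proposition 2

Take optimal inputs and write $p=P_{X_1}(0)$. By symmetry we may assume that $p$ lies strictly between adjacent grid points $\alpha<\beta\le1/2$. Let $U\in\{\alpha,\beta\}$ have mean $p$, and generate $X_1$ with $\Pr(X_1=0|U)=U$, independently of $X_2$. Bounding relative entropy by the $\chi^2$ divergence gives

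$$I(U;X_1)\le\frac{(p-\alpha)(\beta-p)}{p(1-p)}\le2\big(\sqrt\beta-\sqrt\alpha\big)^2=\frac1{J^2}.$$

By (2), $F_\theta$ is a nonnegative combination of $I(X_1X_2;Y)$ and one of $I(X_1;Y|X_2)$ and $I(X_2;Y|X_1)$, with total weight at most one. Conditioning on $U$ lowers these three quantities by $I(U;Y)$, $I(U;Y|X_2)$, and $0$, respectively. Each loss is at most $I(U;X_1)$, so one of the two grid points loses at most $1/J^2$. For a fixed grid point, all three quantities are concave in $P_{X_2}$. □
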